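# Exact posteriors of wide Bayesian neural networks with unbounded and noiseless likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior of a Bayesian neural network (BNN) is known to approach a Gaussian process (GP) posterior as the width $n$ grows, provided the likelihood is fixed and bounded. This excludes exact interpolation, vanishing noise, and common priors on an unknown noise level. We remove the restriction and keep the optimal total variation rate $1/n$. For tanh and erf networks of any depth, the error is at most $C(1+|y|^4)/n$ for *all* labels $y$ and *all* noise levels, zero included. For every nonlinear activation of at most linear growth, the rate $1/n$ holds uniformly in the noise for almost all labels. Exceptional labels do exist: our bound over all likelihoods holds exactly up to two hidden layers for softplus and SiLU, up to one for GELU, and never for ReLU. For shallow ReLU networks, we identify the posterior for all labels and noise levels as an explicit finite mixture of GP posteriors, up to an error $O(1/n)$.

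## 1. Introduction

A fully connected network (FCN) with input dimension $d$, $L\ge1$ hidden layers of width $n$, and scalar output $f^{L+1}$ is defined by
$$f^1(x)=W^1x+b^1,\qquad f^{l+1}(x)=W^{l+1}\phi(f^l(x))+b^{l+1},\quad l=1,\dots,L.$$
Under the prior, all parameters are independent, weights are $\mathcal N(0,\sigma_w^2/\text{fan-in})$, and biases are $\mathcal N(0,\sigma_b^2)$, with $\sigma_w,\sigma_b>0$. Throughout, $\phi$ is Borel, satisfies $|\phi(t)|\le C(1+|t|)$, and is not almost everywhere equal to an affine function.

Fix distinct inputs $x_1,\dots,x_m$. The first $k$ have labels $y\in\mathbb R^k$ and form the dataset $D$; the others are test points. Write the outputs as $f_n=(u,v)\in\mathbb R^k\times\mathbb R^{m-k}$, and let $P_n$ be their prior law. A *likelihood* is any Borel function $\ell:\mathbb R^k\to[0,\infty]$. It may depend on $n$. The posterior is
$$P_{n|D}(du,dv)=\frac{\ell(u)\,P_n(du,dv)}{Z_n},\qquad Z_n=\int\ell\,dP_n,$$
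and it exists when $0<Z_n<\infty$. The Gaussian likelihood is
$$\ell_\sigma(u)=(2\pi\sigma^2)^{-k/2}e^{-|u-y|^2/2\sigma^2}.$$
The *noiseless posterior* is the weak limit of the posteriors for $\ell_\sigma$ as $\sigma\downarrow0$ at fixed width.

We write $|\cdot|$ for the Euclidean and operator norms. Constants $c,C>0$ may depend on $\phi$, $L$, the prior variances and the inputs. They do not depend on $n$, $\ell$, $\sigma$ or $y$ unless indicated.

## 2. Wide limit of the prior

Neal (1996), Matthews et al. (2018) and Lee et al. (2018) established that $P_n$ tends to a centred Gaussian $P=\mathcal N(0,K)$, the NNGP. Rates were obtained by Basteri and Trevisan (2024), Favaro et al. (2023), Trevisan (2023), and Celli and Peccati (2025). The optimal rate in total variation is $1/n$. These works use the fact that a Gaussian readout makes the output conditionally Gaussian. We isolate what we need in a form that does not mention the architecture.

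**Assumption 1.** Given the hidden layers, $f_n\sim\mathcal N(0,\hat K_n)$. There is a deterministic $K\succ0$ such that
$$|\mathbb E\hat K_n-K|\le \frac Cn,\qquad \mathbb P(|\hat K_n-K|>t)\le Ce^{-cnt^2}\quad(0<t\le1),$$
and $\sup_n\mathbb E|\hat K_n|^p<\infty$ for every $p\ge1$.

**Lemma 1.** *Every FCN of Section 1 satisfies Assumption 1.*

Estimates of this kind are known (Trevisan, 2023; Hanin, 2024). A short proof is given with all the others in Appendix A.

## 3. Wide limit of the posterior

Hron et al. (2020, Proposition 1) showed that weak convergence of the prior passes to the posterior if $\ell$ is continuous, bounded and independent of $n$. Trevisan (2023) proved a Wasserstein rate for bounded Lipschitz likelihoods. Celli and Peccati (2025) proved the total variation rate $1/n$ for bounded continuous ones, and Celli (2026) added Edgeworth corrections. Noiseless posteriors were computed exactly by Hanin and Zlokapa (2023) for *linear* networks.

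Let $P_{|D}$ be the NNGP posterior and $Z=\int\ell\,dP$. The total variation bound on the prior gives a posterior error of order $\sup\ell/(nZ)$. For Gaussian noise this is of order $\sigma^{-k}/n$, which is vacuous once $\sigma\le n^{-1/k}$. No total variation estimate on the prior can reach $\sigma=0$, because an event of tiny prior mass can dominate the posterior.

We replace the height of the likelihood by its mass on unit cubes:
$$\|\ell\|_{\rm loc}=\sup_{z\in\mathbb Z^k}\int_{z+[0,1)^k}\ell(u)\,du,\qquad \Lambda=\frac{\|\ell\|_{\rm loc}}{Z}.$$
From now on, likelihoods are only required to satisfy $Z>0$ and $\|\ell\|_{\rm loc}<\infty$. The second condition holds for every bounded and every integrable $\ell$.

Call $\ell$ *radial about $y$* if $\ell(u)=g(|u-y|)$ with $g$ non-increasing and right-continuous. Examples are $\ell_\sigma$ and $\int\ell_\sigma\,\pi(d\sigma)$ for any prior $\pi$ on $(0,\infty)$. The latter is unbounded for the half-Cauchy prior of Gelman (2006). We will see that all radial likelihoods have $\Lambda\le Ce^{C|y|^2}$, however sharply they peak.

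Each bound below includes the claim that the posterior exists whenever the right-hand side is less than one.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) For every likelihood and every $n$,*
$$d_{TV}(P_{n|D},P_{|D})\le C\,\frac{\log^2(2+\Lambda)}{n}+Ce^{-cn}\,\frac{\sup\ell}{Z}.\tag{1}$$

*(b) For Lebesgue almost every $y$ there is $C_y<\infty$ such that $d_{TV}(P_{n|D},P_{|D})\le C_y/n$ for all $n$ and all likelihoods radial about $y$. The same bound holds for the noiseless posteriors.*

Our main result removes both the last term in (1) and the exceptional labels. It requires that the activation does not flatten too quickly.

**Assumption 2.** The activation is smooth, and each of its derivatives of order at least one is bounded. There is $\alpha>0$ such that, for some integer $N\ge k$,
$$\max_{k\le r\le N}|\phi^{(r)}(t)|\ge e^{-C(1+|t|^\alpha)}\qquad\text{for all }t\in\mathbb R.\tag{2}$$
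Moreover $\alpha L_*\le2$, where $L_*=1$ if $\phi$ is bounded and $L_*=L$ otherwise.

For a real analytic non-polynomial $\phi$, (2) holds on any compact set by compactness, so only the tails need checking. In the following examples, each $|\phi^{(r)}(t)|$ with $r\ge2$ is asymptotic to a positive multiple of $|t|^ae^{-b|t|^\alpha}$:

- tanh, the logistic function, softplus and SiLU, with $\alpha=1$;
- erf and GELU, with $\alpha=2$.

For arctan and for squareplus, $\frac12(t+\sqrt{t^2+4})$, these derivatives are asymptotic to powers, and any $\alpha>0$ works.

**Proposition 2.** *For an FCN satisfying Assumption 2, every likelihood and every $n$,*
$$d_{TV}(P_{n|D},P_{|D})\le C\,\frac{\log^2(2+\Lambda)}{n}.\tag{3}$$

Thus continuity, boundedness and independence of the width can all be dropped. The dependence on the evidence also improves from $1/Z$ to a squared logarithm. For regression this gives bounds that are uniform in the labels and the noise.

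**Corollary 1.** *For all $y\in\mathbb R^k$, the bound*
$$d_{TV}(P_{n|D},P_{|D})\le C\,\frac{1+|y|^4}{n}$$
*holds in each of the following cases.*

*(a) Assumption 1 holds and $\ell=\ell_\sigma$ with $\sigma\ge e^{-c_0n}$, for a constant $c_0>0$.*

*(b) The network is an FCN satisfying Assumption 2, and the likelihood is radial about $y$ or the posteriors are noiseless.*

*In case (b), for each fixed $y$ and all large $n$, the posterior means and covariances also differ by at most $C_y/n$.*

Some comments on scope are in order. The rate $1/n$ cannot be improved in general, since $\ell\equiv1$ returns the prior (Favaro et al., 2023). The test inputs are arbitrary, so the bounds give weak convergence on any countable set of inputs. Several outputs are covered by replacing $\hat K_n$ with $\hat K_n\otimes I$, which has the same extreme eigenvalues. Like the quantitative works above, and unlike Hron et al., we need more from the prior than weak convergence.

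## 4. Rectifier networks

We now show that the depth restriction in Assumption 2 is sharp. Call a continuous $\phi$ a *rectifier of order $\alpha$* if $\phi(t)/t\to1$ as $t\to\infty$ and $|\phi(t)|\le Ce^{-c|t|^\alpha}$ for $t\le0$. Softplus and SiLU have order 1, and GELU has order 2. We assign ReLU the order $\infty$, with $2/\infty=0$. Let $Z_n(\sigma)=\int\ell_\sigma\,dP_n$.

**Proposition 3.** *Let $\phi$ be a rectifier of order $\alpha$, and suppose that $r\ge2$ of the labels coincide. If $L=1$, suppose that $r=k$. For all $n\ge k$ and $0<\sigma\le1/e$,*
$$Z_n(\sigma)\ge\sigma^{-(r-1)}\exp\!\Big(-C_y\,n\,\big(\log\tfrac1\sigma\big)^{2/(\alpha L)}\Big).\tag{4}$$
*If $\alpha L>2$, the following hold.*

*(a) There are bounded continuous likelihoods $\ell^{(n)}$, radial about $y$ and with bounded $\Lambda$, for which $d_{TV}(P_{n|D},P_{|D})\to1$. For ReLU one can take $\sup\ell^{(n)}\le e^{C_yn}$.*

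*(b) If $r\ge3$ and $\sigma$ has a half-Cauchy prior, the BNN posterior does not exist at any width $n\ge k$, although the NNGP posterior does.*

Part (a) shows that the exponential scale in (1) is optimal. Ties are not exotic: labels in $\{\pm1\}$ contain three equal values as soon as $k\ge5$. Together, Propositions 2 and 3 give the following classification for any $k\ge2$ distinct training inputs.

| Activation | Depths at which (3) holds for all likelihoods |
|---|---|
| tanh, erf, logistic, arctan, squareplus | all $L$ |
| softplus, SiLU | exactly $L\le2$ |
| GELU | exactly $L=1$ |
| ReLU | none |

Related effects are known elsewhere. Fernández and Steel (1999) showed that null sets of data can make Student-$t$ posteriors improper. Zavatone-Veth and Pehlevan (2021) described the atom that inactive ReLU layers create in the single-input prior.

For ReLU with $L=1$ we can say what replaces the NNGP. Put $\tilde x=(\sigma_wx/\sqrt d,\sigma_b)$ and let $w\sim\mathcal N(0,I_{d+1})$. Let $A(w)$ be the $k\times(d+1)$ matrix with rows $1\{w\cdot\tilde x_i>0\}\,\tilde x_i^\top$. Call the values that $A(w)$ takes with positive probability *patterns*. Let $\mathcal V$ be the finite family of subspaces of $\mathbb R^k$ spanned by $\mathbf 1=(1,\dots,1)$ and the ranges of some set of patterns. For $V\in\mathcal V$ and $i,i'\le m$, define
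$$q_V=\mathbb P(\operatorname{ran}A(w)\subseteq V),\qquad K^V_{ii'}=\sigma_b^2+\sigma_w^2\,\mathbb E\big[(w\cdot\tilde x_i)_+(w\cdot\tilde x_{i'})_+\mid\operatorname{ran}A(w)\subseteq V\big].$$
The zero matrix is a pattern, so $q_V>0$. Since $K\succ0$, the space $\mathbb R^k$ belongs to $\mathcal V$ and is its only member with $q_V=1$. Its kernel is $K$.

**Proposition 4.** *Let $\phi$ be ReLU and $L=1$. Let $Q_{n|D}$ be the posterior for the likelihood $\ell_\sigma$ and the prior proportional to $\sum_{V\in\mathcal V}q_V^n\,\mathcal N(0,K^V)$. For every $y\in\mathbb R^k$,*
$$\sup_{\sigma>0}\,d_{TV}(P_{n|D},Q_{n|D})\le \frac{C_y}n .$$

For $\sigma\le1$, the unnormalised weight of $V$ in $Q_{n|D}$ is of order $q_V^n\sigma^{-\operatorname{codim}V}$ if $y\in V$, and is $O(q_V^n)$ otherwise. Hence the NNGP is correct at all noise levels unless $y$ lies in a proper member of $\mathcal V$. If it does, the weight of the NNGP component tends to one exactly when
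$$\sigma_n\gg\max_{V\in\mathcal V,\ y\in V\ne\mathbb R^k}q_V^{\,n/\operatorname{codim}V}.$$

**Example 1.** Take $k=2$ and $y_1=y_2$, and let $\vartheta$ be the angle between $\tilde x_1$ and $\tilde x_2$. The only proper member of $\mathcal V$ is $V=\operatorname{span}\mathbf 1$, with $q_V=(\pi-\vartheta)/2\pi$. A unit that is inactive at $x_1$ and $x_2$ is inactive on the segment between them. For $\sigma_n\ll q_V^n$, the BNN posterior at the midpoint therefore converges to a point mass at $y_1$. For $\sigma_n\gg q_V^n$ it agrees asymptotically with the NNGP posterior, whose variance there is bounded below. The limits $n\to\infty$ and $\sigma\to0$ do not commute.

## 5. Conclusion

The NNGP posterior approximates the exact BNN posterior at rate $1/n$ well beyond fixed bounded likelihoods. This includes exact interpolation of any labels for sigmoidal networks, and of almost any labels for general activations. For the standard rectifiers we found the exact depth at which uniformity over likelihoods is lost. The inputs and the depth are fixed throughout. We identified the posterior at exceptional labels only for one hidden ReLU layer, and the deep case remains open.

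## A. Proofs

Write $\Sigma^{\rm tr}$ for the $k\times k$ training block of a matrix $\Sigma$, and $p$ for the density of $\mathcal N(0,K^{\rm tr})$. For a signed measure, $\|\mu\|$ is the total mass of $|\mu|$. If $\mu'$ is a finite positive measure and $\mu$ is a positive measure with $\|\mu-\mu'\|<\|\mu'\|$, then $\mu$ can be normalised, and the triangle inequality gives
$$d_{TV}\Big(\frac{\mu}{\|\mu\|},\frac{\mu'}{\|\mu'\|}\Big)\le\frac{\|\mu-\mu'\|}{\|\mu'\|}.\tag{5}$$

We use a classical device for isolating one ridge function (see Pinkus, 2015). Let $\xi_1,\dots,\xi_q$ be non-zero and pairwise linearly independent, and let $F(w)=\sum_j\beta_j\phi(\xi_j\cdot w)$. Given $i$, choose vectors $\eta_j$ with $\eta_j\cdot\xi_i=1$ for all $j$, and $\eta_j\cdot\xi_j=0$ for $j\ne i$. Then, in the sense of distributions,
$$\partial_{\eta_i}^{\,r-q+1}\prod_{j\ne i}\partial_{\eta_j}F(w)=\beta_i\,\phi^{(r)}(\xi_i\cdot w),\qquad r\ge q.\tag{6}$$

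### A.1. Proof of Lemma 1

Let $\hat K_{(0)}=K_{(0)}=(\tilde x_i\cdot\tilde x_{i'})_{i,i'}$. Given the earlier layers, the pre-activation vectors $z^l_1,\dots,z^l_n\in\mathbb R^m$ of layer $l$ are i.i.d. $\mathcal N(0,\hat K_{(l-1)})$, where
$$\hat K_{(l)}=\sigma_b^2\mathbf 1\mathbf 1^\top+\frac{\sigma_w^2}{n}\sum_{j=1}^n\phi(z_j^l)\phi(z_j^l)^\top .$$
The output is conditionally Gaussian with covariance $\hat K_n=\hat K_{(L)}$. Define
$$T(\Sigma)=\sigma_b^2\mathbf 1\mathbf 1^\top+\sigma_w^2\,\mathbb E_{z\sim\mathcal N(0,\Sigma)}\phi(z)\phi(z)^\top,\qquad K_{(l)}=T(K_{(l-1)}),\qquad K=K_{(L)}.$$

The activation is not almost everywhere a polynomial, so (6) shows that $F=0$ a.e. forces $\beta=0$. The $\tilde x_i$ are pairwise linearly independent, hence $K_{(1)}\succ0$. Taking the rows of $K_{(l-1)}^{1/2}$ as the $\xi_i$ gives $K_{(l)}\succ0$ for all $l\ge1$.

Differentiating the Gaussian density shows that $T$ is smooth on positive definite matrices. Also $|T(\Sigma)|\le C(1+|\Sigma|)$. So for $l\ge1$ and every $\Sigma=K_{(l)}+\Delta\succeq0$,
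$$|T(\Sigma)-K_{(l+1)}|\le C_1|\Delta|,\qquad |T(\Sigma)-K_{(l+1)}-DT(K_{(l)})\Delta|\le C_1|\Delta|^2,\tag{7}$$
with $C_1\ge1$.

We induct on $l$ for $\Delta_l=\hat K_{(l)}-K_{(l)}$, starting from $\Delta_0=0$.

- Jensen's inequality gives $\mathbb E|\hat K_{(l+1)}|^p\le C_p(1+\mathbb E|\hat K_{(l)}|^p)$.
- On $\{|\Delta_l|\le t/2C_1\}$, the summands of $\hat K_{(l+1)}$ are conditionally i.i.d. and uniformly sub-exponential. Bernstein's inequality and (7) give the tail bound for $\Delta_{l+1}$.
- The tail and moment bounds imply $\mathbb E|\Delta_l|^2\le C/n$. By (7), $|\mathbb E\Delta_{l+1}|\le C|\mathbb E\Delta_l|+C\,\mathbb E|\Delta_l|^2\le C/n$. ∎

### A.2. Proof of Proposition 1

For $\Sigma\succeq0$ with $\Sigma^{\rm tr}\succ0$, define a measure $\nu_\Sigma(u)$ on test values. It is the usual Gaussian conditional law of $v$ given $u$, multiplied by the density of $\mathcal N(0,\Sigma^{\rm tr})$ at $u$. Thus $\mathcal N(0,\Sigma)(du,dv)=\nu_\Sigma(u)(dv)\,du$. Set
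$$\|\nu\|_u=\int\Big(1+\frac{|v|^2}{1+|u|^2}\Big)|\nu|(dv)\ \ge\ \|\nu\|,\qquad G_n=\{\hat K_n^{\rm tr}\succeq K^{\rm tr}/2\}.$$

Let $s=u^\top(\Sigma^{\rm tr})^{-1}u$. Both $|u|^2$ and the squared norm of the conditional mean are at most $|\Sigma|s$, and the conditional covariance has norm at most $|\Sigma|$. Therefore
$$\|\nu_\Sigma(u)\|_u\le \frac{C(1+|\Sigma|)(1+s)e^{-s/2}}{\sqrt{\det\Sigma^{\rm tr}}}\le \frac{C(1+|\Sigma|)^{(k+5)/2}}{\sqrt{\det\Sigma^{\rm tr}}}\,(1+|u|)^{-k-3}.\tag{8}$$

The next lemma is a pointwise form of the second-order expansion in the covariance that underlies the rates of Trevisan (2023) and Celli and Peccati (2025).

**Lemma 2.** *Under Assumption 1, for every $u\in\mathbb R^k$,*
$$\big\|\mathbb E[1_{G_n}\nu_{\hat K_n}(u)]-\nu_K(u)\big\|_u\le\epsilon_n(u):=C\,\frac{1+|u|^4}{n}\,p(u)+Ce^{-c\sqrt n}(1+|u|)^{-k-3}.$$

*Proof.* Let $\Delta=\hat K_n-K$ and $H=\{|\Delta|\le\delta\}$, where $\delta\le1$ is a constant so small that $\hat K_n\succeq K/2$ on $H$. Then $H\subseteq G_n$ and $\mathbb P(H^c)\le Ce^{-cn}$. By (8) and Cauchy–Schwarz, the event $G_n\setminus H$ contributes at most $Ce^{-cn}(1+|u|)^{-k-3}$.

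Suppose $|u|>n^{1/4}$. By (8), $\|\nu_\Sigma(u)\|_u\le Ce^{-c|u|^2}$ whenever $|\Sigma-K|\le\delta$. So both $\nu_K(u)$ and the contribution of $H$ are covered by the second term of $\epsilon_n(u)$.

Suppose $|u|\le n^{1/4}$. Let $p_\Sigma(f)$ be the Gaussian density at $f=(u,v)$. For $|\Sigma-K|\le\delta$, the first two derivatives of $\log p_\Sigma(f)$ in $\Sigma$ are $O(1+|f|^2)$. On $H$, Taylor's theorem gives
$$|p_{K+\Delta}(f)-p_K(f)-Dp_K(f)\Delta|\le C|\Delta|^2(1+|f|^4)\,e^{C|\Delta||f|^2}p_K(f).$$
Under $\mathcal N(0,K)$ we have $v=Bu+v'$, with $B$ a fixed matrix and $v'$ a centred Gaussian independent of $u$. Also $|f|^2\le C(|u|^2+|v'|^2)$. After decreasing $\delta$, we can integrate out $v'$ and obtain
$$\|\nu_{K+\Delta}(u)-\nu_K(u)-D\nu_K(u)\Delta\|_u\le C|\Delta|^2e^{C\sqrt n|\Delta|}(1+|u|^4)\,p(u).$$
In the same way, $\|\nu_K(u)\|_u\le Cp(u)$, and the linear map $D\nu_K(u)$ has norm at most $C(1+|u|^2)p(u)$. By Assumption 1, each of
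$$\mathbb P(H^c),\qquad |\mathbb E[1_H\Delta]|,\qquad \mathbb E\big[1_H|\Delta|^2e^{C\sqrt n|\Delta|}\big]$$
is $O(1/n)$. Taking expectations finishes the proof. ∎

Let $\rho_n(B)=\mathbb P(G_n^c,\ u\in B)$, a measure of mass at most $Ce^{-cn}$. Lemma 2 gives
$$\|\ell P_n-\ell P\|\le\int\ell\,\epsilon_n\,du+\int\ell\,d\rho_n.\tag{9}$$
Since $\epsilon_n(u)\le Cn^{-1}(1+|u|)^{-k-3}$, summing over unit cubes gives
$$\int(1+|u|^2)\,\ell\,\epsilon_n\,du\le C\|\ell\|_{\rm loc}/n.\tag{10}$$

*Part (a).* Summing over cubes also gives $P_{|D}(|u|>t)\le C\Lambda e^{-ct^2}$. Hence $\int|u|^4dP_{|D}\le C\log^2(2+\Lambda)$, and
$$\frac1Z\int\ell\,\epsilon_n\,du\le C\,\frac{\log^2(2+\Lambda)}n+C\Lambda e^{-c\sqrt n}.$$
If $\Lambda\le e^{c\sqrt n/2}$, the last term is $O(1/n)$, and (1) follows from (5) and (9). Otherwise the right-hand side of (1) is at least one, once $C$ is large enough.

*Part (b).* For the open ball $B(y,t)$ with $0<t\le\infty$,
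$$\|1_{B(y,t)}\|_{\rm loc}\le C\min(1,t^k),\qquad P(u\in B(y,t))\ge ce^{-C|y|^2}\min(1,t^k).\tag{11}$$
A radial likelihood equals $\int_0^\infty1\{\ell>s\}\,ds$, and each non-empty set $\{\ell>s\}$ is such a ball. This proves
$$\Lambda\le Ce^{C|y|^2}.\tag{12}$$

The measure $\rho=\sum_nn\rho_n$ is finite. By the Hardy–Littlewood maximal inequality for finite measures (Rudin, 1987, Chapter 7), $\sup_{t>0}t^{-k}\rho(B(y,t))<\infty$ for almost every $y$. For such $y$,
$$\rho_n(B(y,t))\le C_y\min(1,t^k)/n\qquad\text{for all }n\text{ and }t.$$
By (11), $\int\ell\,d\rho_n\le C_yZ/n$ for every radial $\ell$. The bound now follows from (5), (9), (10) and (12).

It remains to treat $\sigma=0$. The Gaussian mollifications of a finite signed measure converge almost everywhere to the density of its absolutely continuous part. Apply this to $B\mapsto\mathbb E[h(f_n)1\{u\in B\}]$, for $h=1$ and for $h$ in a countable convergence-determining class of bounded continuous functions. For $h=1$ that density is positive a.e. as soon as $\mathbb P(G_n)>0$. So for almost every $y$ and all large $n$, the noiseless posterior exists and equals the regular conditional law given $u=y$. It inherits the bound because total variation is lower semicontinuous under weak convergence. ∎

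### A.3. Proofs of Proposition 2 and Corollary 1

We control $G_n^c$ through negative moments of $\det\hat K_n^{\rm tr}$. Using negative moments to obtain convergence of densities is familiar from Malliavin calculus (Hu et al., 2014). For a single sample covariance matrix, Mourtada (2022) derives lower tail bounds like Lemma 4 from a small-ball condition. Here the small-ball constants are random and must be propagated through the layers. This is where the condition $\alpha L_*\le2$ enters.

**Lemma 3.** *Let Assumption 2 hold, and let $\xi_1,\dots,\xi_k\in\mathbb R^{d'}$ be non-zero and pairwise linearly independent. There are $\gamma,C>0$ such that for all unit vectors $\beta$, all $R\ge1$ and all $0<\varepsilon<1$,*
$$\operatorname{Leb}\Big\{|w|\le R:\ \Big|\sum_i\beta_i\phi(\xi_i\cdot w)\Big|\le\varepsilon\Big\}\le e^{CR^\alpha}\varepsilon^\gamma.$$

*Proof.* Let $F$ denote the sum, and choose $i$ with $|\beta_i|\ge k^{-1/2}$. By (2) and (6), at each $w_0$ with $|w_0|\le R$, some tensor $D^rF(w_0)$ with $k\le r\le N$ has norm at least $e^{-CR^\alpha}$. By polarisation, there is a unit vector $\eta$ with $|\partial_\eta^rF(w_0)|\ge\delta:=e^{-C'R^\alpha}$. As $D^{r+1}F$ is bounded, $|\partial^r_\eta F|\ge\delta/2$ on $B(w_0,c\delta)$.

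We use the one-dimensional sublevel estimate (see Carbery et al., 1999): if $|g^{(r)}|\ge\delta$ on an interval, then the subset where $|g|\le\varepsilon$ has length at most $C_r(\varepsilon/\delta)^{1/r}$. Apply it on lines parallel to $\eta$. By Fubini's theorem, $\{|F|\le\varepsilon\}\cap B(w_0,c\delta)$ has measure at most $C\delta^{-1}\varepsilon^{1/N}$. At most $(CR/\delta)^{d'}$ such balls are needed to cover $\{|w|\le R\}$. Take $\gamma=1/N$. ∎

**Lemma 4.** *Let Assumption 2 hold, and let $\lambda_l$ be the least eigenvalue of $\hat K^{\rm tr}_{(l)}$. There are $c,\varepsilon_0,n_0>0$ such that*
$$\mathbb P(\lambda_l\le\varepsilon)\le\varepsilon^{cn}\qquad(1\le l\le L,\ \ 0<\varepsilon\le\varepsilon_0,\ \ n\ge n_0).$$

*Proof.* Write the training features of unit $j$ in layer $l$ as $h_j=(\phi(\xi_i\cdot\omega_j))_{i\le k}$, with the following conventions.

- For $l=1$, $\xi_i=\tilde x_i$ and $\omega_j\sim\mathcal N(0,I_{d+1})$.
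- For $l\ge2$, the $\xi_i$ are the standard basis of $\mathbb R^k$, and $\omega_j$ is the training part of $z^l_j$.

*Step 1: size of the pre-activations.* For each input $i$ we have $n^{-1}\sum_j(z^l_{ji})^2=\hat K_{(l-1),ii}X_{l,i}$, where $X_{l,i}\sim\chi^2_n/n$. If $\phi$ is bounded, then $\hat K_{(l),ii}\le C$. In general, $\hat K_{(l),ii}\le C(1+\hat K_{(l-1),ii}X_{l,i})$. Thus for $2\le l\le L$,
$$\frac1n\sum_j|\omega_j|^2\le C\Big(1+\max_{l'\le L,\ i\le k}X_{l',i}\Big)^{L_*}.$$
For $l=1$, the left-hand side is a sum of $d+1$ variables with law $\chi_n^2/n$. Since $\mathbb P(\chi_n^2/n>t)\le e^{-nt/4}$ for $t\ge6$, all large $R$ satisfy
$$\mathbb P\Big(\frac1n\sum_j|\omega_j|^2>\frac{R^2}2\Big)\le e^{-cnR^{2/L_*}}\le e^{-cnR^\alpha}.\tag{13}$$

*Step 2: induction on $l$.* Put $R=(s\log(1/\varepsilon))^{1/\alpha}$, where $s>0$ is a small constant chosen below. The event in (13) has probability at most $\varepsilon^{csn}$. For $l\ge2$ and small $\varepsilon$, so does $\{\lambda_{l-1}\le\varepsilon^s\}$, by induction.

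Suppose that neither event occurs and $\lambda_l\le\varepsilon$. Then some unit vector $\beta$ satisfies $n^{-1}\sum_j(\beta\cdot h_j)^2\le\varepsilon/\sigma_w^2$. By Markov's inequality, at least $n/4$ units have both $|\omega_j|\le R$ and $|\beta\cdot h_j|\le2\sqrt\varepsilon/\sigma_w$. These units also have $|h_j|\le CR$. Fix a $(\sqrt\varepsilon/R)$-net of the unit sphere with at most $(3R/\sqrt\varepsilon)^k$ points. For some $\beta'$ in the net, at least $n/4$ units then satisfy
$$|\omega_j|\le R,\qquad|\beta'\cdot h_j|\le C_2\sqrt\varepsilon.\tag{14}$$

Condition on the earlier layers, with $\lambda_{l-1}>\varepsilon^s$ if $l\ge2$. The $\omega_j$ are i.i.d. with density at most $\varepsilon^{-sk/2}$. By Lemma 3, a given unit satisfies (14) with probability at most
$$\varepsilon^{-sk/2}\,\varepsilon^{-Cs}\,(C_2\sqrt\varepsilon)^\gamma\le\varepsilon^{\gamma/4},$$
provided first $s$ and then $\varepsilon_0$ are small enough. A union bound over the net and over sets of units gives
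$$\mathbb P(\lambda_l\le\varepsilon)\le2\varepsilon^{csn}+(3R/\sqrt\varepsilon)^k\,2^n\,\varepsilon^{\gamma n/16}.$$
This is at most $\varepsilon^{c'n}$ for small $\varepsilon_0$ and large $n_0$. ∎

*Proof of Proposition 2.* For large $n$, Lemma 4 shows that $\hat K_n^{\rm tr}\succ0$ almost surely and $\mathbb E\lambda_L^{-2k}\le C$. By (8) and Hölder's inequality with exponents $2,4,4$,
$$\mathbb E\big[1_{G_n^c}\|\nu_{\hat K_n}(u)\|_u\big]\le Ce^{-cn}(1+|u|)^{-k-3}.$$
Together with Lemma 2, this gives the local limit theorem
$$\|\mathbb E\,\nu_{\hat K_n}(u)-\nu_K(u)\|_u\le C\epsilon_n(u)\qquad\text{for every }u\in\mathbb R^k.\tag{15}$$
Hence $\|\ell P_n-\ell P\|\le C\int\ell\,\epsilon_n\,du$, and the proof of Proposition 1(a) gives (3). The finitely many small $n$ are covered by enlarging $C$. ∎

*Proof of Corollary 1.* We may assume that $n$ is large and $|y|\le n^{1/4}$, since the bound is otherwise trivial. By (12), $\log^2(2+\Lambda)\le C(1+|y|^4)$.

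For (a), $Z$ is the density of $\mathcal N(0,K^{\rm tr}+\sigma^2I)$ at $y$. Hence $\sup\ell_\sigma/Z\le C(1+1/\sigma)^ke^{C|y|^2}$. The last term of (1) is then at most $Ce^{-cn+kc_0n+C\sqrt n}$, which is $O(1/n)$ for small $c_0$.

For (b), Proposition 2 covers radial likelihoods. For bounded continuous $h$, the map $u\mapsto\mathbb E\int h(u,v)\,\nu_{\hat K_n}(u)(dv)$ is bounded and continuous, by (8) and dominated convergence. So the noiseless posterior exists and is proportional to $\delta_y\otimes\mathbb E\,\nu_{\hat K_n}(y)$. It inherits the bound by lower semicontinuity.

Finally, (10), (12) and (15) give
$$\int(1+|f|^2)\,\ell\,d|P_n-P|\le C_yZ/n,$$
while (8) and (12) give $\int(1+|f|^2)\ell\,dP\le C_yZ$. Dividing by the normalising constants proves the claim about the first two moments. In the noiseless case, use (15) at $u=y$ instead of integrating over $u$. ∎

### A.4. Proof of Proposition 3

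Only the training inputs are used, and constants may depend on $y$. Let $S$ index the $r$ equal labels, and let $y_*$ be their value. Put $M=M_0(\log(1/\sigma))^{1/(\alpha L)}$, with $M_0$ a large constant. Give unit $j$ of each layer the *type* $i\in\{1,\dots,k\}$ with $i\equiv j\pmod k$. Each type has at least $n/2k$ units. Note that $\phi(Mt)/M\to t_+$ uniformly on compact sets as $M\to\infty$.

We construct an event of probability at least $e^{-CnM^2}$ on which all features $h_j\in\mathbb R^k$ of the last hidden layer satisfy
$$|h_j|\le CM^L,\qquad |h_{ji}|\le\sigma\ \ (i\in S),\qquad \frac1n\sum_j(\beta\cdot h_j)^2\ge c|\beta|^2\ \ \text{whenever }\beta_S=0.\tag{16}$$
Below, "near" means within a sufficiently small fixed distance.

Suppose $L\ge2$. By (6) applied to ReLU, there are $\bar w_1,\dots,\bar w_k$ such that the matrix $((\bar w_i\cdot\tilde x_{i'})_+)$ is invertible. In the first layer, require the standardised weight $w_j/M$ of each unit of type $i$ to be near $\bar w_i$. This has probability at least $e^{-CnM^2}$. It implies, for $l=1$,
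$$cM^{2l}I\preceq\hat K^{\rm tr}_{(l)}\preceq CM^{2l}I.\tag{17}$$

Given (17) for $l-1$, the vectors $z^l_j/M^l$ are i.i.d. Gaussian with covariance between $cM^{-2}I$ and $CM^{-2}I$. They therefore all fall near prescribed bounded targets with probability at least $e^{-CnM^2}$.

- For $2\le l<L$, give type $i$ the target $2e_i-\mathbf 1$. Its features divided by $M^l$ are near $e_i$, so (17) holds for $l$.
- For $l=L$, use the same target when $i\notin S$, and the target $-\mathbf 1$ when $i\in S$.

The first and third parts of (16) follow. Every last-layer pre-activation at an input in $S$ is at most $-M^L/2$. The corresponding feature is at most $Ce^{-c(M^L/2)^\alpha}\le\sigma$ in absolute value, and is zero for ReLU. This is the second part.

If $L=1$ and $r=k$, require every $w_j/M$ to be near $-e_{d+1}/\sigma_b$. The same estimate applies, and the third part of (16) is vacuous.

On this event, let $\Sigma=\hat K_n^{\rm tr}+\sigma^2I$. If $\beta$ is supported on $S$ and $\beta\cdot\mathbf 1=0$, then $\beta^\top\Sigma\beta\le C\sigma^2|\beta|^2$. Such vectors form a space of dimension $r-1$, so
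$$\det\Sigma\le C\sigma^{2(r-1)}M^{2Lk}.$$
For arbitrary $\beta$ we have $\sigma_b^2(\beta\cdot\mathbf 1)^2\le\beta^\top\Sigma\beta$, and (16) gives
$$|\beta_{S^c}|^2\le \frac Cn\sum_j(\beta\cdot h_j)^2+C\sigma^2|\beta|^2\le C\beta^\top\Sigma\beta.$$
Since $y-y_*\mathbf 1$ vanishes on $S$, it follows that $(\beta\cdot y)^2\le C\beta^\top\Sigma\beta$ for all $\beta$. Equivalently, $y^\top\Sigma^{-1}y\le C$.

Now $Z_n(\sigma)$ is the expected density of $\mathcal N(0,\Sigma)$ at $y$. It is therefore at least $c\,e^{-CnM^2}\sigma^{-(r-1)}M^{-Lk}$, which proves (4).

If $\alpha L>2$, then (4) gives $Z_n(\sigma)\ge\sigma^{-(r-1)+o(1)}$ as $\sigma\downarrow0$ at each fixed $n$. The NNGP evidence, in contrast, is bounded in $\sigma$. For $r\ge3$, $Z_n(\sigma)$ is not integrable at zero, which proves (b).

For (a), choose $\sigma_n\to0$ with $Z_n(\sigma_n)\ge n^2$. For ReLU, $\sigma_n=e^{-C'n}$ suffices. Put $\ell^{(n)}=\ell_1+\ell_{\sigma_n}/n$. Under the NNGP, the second component has posterior weight $O(1/n)$, so the posterior converges in total variation to the one for $\ell_1$. Under the BNN, the normalising constant is at least $n$, while $\ell^{(n)}$ is uniformly bounded outside any neighbourhood of $y$. The posterior law of $u$ thus converges to $\delta_y$, and the total variation distance tends to one. ∎

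### A.5. Proof of Proposition 4

Constants may depend on $y$, and we may take $n$ large. If $\sigma\ge e^{-c_0n}$ with $c_0$ small, then $P_{n|D}$ is within $C/n$ of $P_{|D}$ by Corollary 1(a). So is $Q_{n|D}$, because the proper subspaces have total weight at most $Ce^{-cn}\sup\ell_\sigma/Z$. Assume from now on that $\sigma<e^{-c_0n}$.

Each pattern occurs on an open set of $w$, so $(K^V)^{\rm tr}$ has range exactly $V$. Hence $\bar Z=\sum_Vq_V^n\int\ell_\sigma\,d\mathcal N(0,K^V)$ satisfies
$$\bar Z\ge c,\qquad \bar Z\ge c\,z_V\ \text{ if }y\in V,\qquad\text{where } z_V=q_V^n\sigma^{-\operatorname{codim}V}.\tag{18}$$
With independent standard Gaussians $b$, $a_j$ and $w_j$, the training outputs are
$$u=\sigma_b\,b\,\mathbf 1+\frac{\sigma_w}{\sqrt n}\sum_{j=1}^nA(w_j)\zeta_j,\qquad\zeta_j=a_jw_j.$$

*Step 1: the main terms.* Let $G_V$ be the event that $\operatorname{ran}A(w_j)\subseteq V$ for all $j$ and $\hat K_n^{\rm tr}\succeq(K^V)^{\rm tr}/2$. On $G_V$ the range of $\hat K^{\rm tr}_n$ is $V$, so these events are disjoint.

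The first condition has probability $q_V^n$. Given it, the units are i.i.d. and sub-Gaussian, $\hat K_n$ has mean $K^V$, and $\operatorname{ran}\hat K_n\subseteq\operatorname{ran}K^V$ almost surely. Choose orthonormal coordinates for $u\in V$ and complete them to linear coordinates on $\operatorname{ran}K^V$. In these coordinates Assumption 1 holds, by Bernstein's inequality.

The restriction of $\ell_\sigma$ to $V$ has local norm at most $C\sigma^{-\operatorname{codim}V}$ if $y\in V$, and at most $C$ otherwise. Lemma 2, (10) and (18) give
$$\big\|\ell_\sigma\,\mathbb P(G_V,\ f_n\in\cdot\,)-q_V^n\,\ell_\sigma\,\mathcal N(0,K^V)\big\|\le C\bar Z/n.$$
By (5), it remains to prove
$$\mathbb E[\ell_\sigma(u);\ \text{no }G_V\text{ occurs}]\le C\bar Z/n.\tag{19}$$

*Step 2: smoothing by a few units.* The density of $\zeta_j$ at $\zeta$ is
$$C\int|a|^{-d-1}e^{-|\zeta|^2/2a^2-a^2/2}\,da\le C|\zeta|^{-d-1}e^{-|\zeta|/2}.$$
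Here we used $|\zeta|^2/4a^2+a^2/4\ge|\zeta|/2$ and $|a|^{-d-1}e^{-|\zeta|^2/4a^2}\le C|\zeta|^{-d-1}$. Also $\mathbb P(|\zeta_j|<\tau)\le\tau\,\mathbb E|w_j|^{-1}\le C\tau$.

Fix a set $J$ of at most $k$ units and patterns $A_j$ for $j\in J$. Let $V'$ be the span of $\mathbf 1$ and their ranges. For $0<\tau<1$, on the event that $|\zeta_j|\ge\tau$ for all $j\in J$, the vector $(b,(\zeta_j/\sqrt n)_{j\in J})$ has a sub-density bounded by $C(n/\tau)^Ce^{-c|\cdot|}$. Its contribution to $u$ is its image under one of finitely many linear surjections onto $V'$. That image has a sub-density on $V'$ bounded by $C(n/\tau)^C$. Integrating $\ell_\sigma$ over a translate of $V'$ gives
$$\mathbb E\big[\ell_\sigma(u);\ A(w_j)=A_j,\ |\zeta_j|\ge\tau\ \ \forall j\in J\ \big|\ \text{units outside }J\big]\le C(n/\tau)^C\sigma^{-\operatorname{codim}V'}.\tag{20}$$
There are at most $Cn^k$ choices of $J$ and its patterns.

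*Step 3: the remainder.* Let $V_\tau\in\mathcal V$ be the span of $\mathbf 1$ and the ranges of those $A(w_j)$ with $|\zeta_j|\ge\tau$. At most $k$ of these units suffice to span it. Fix $V\in\mathcal V$ and restrict (19) to the event $\{V_{1/n}=V\}$.

On this event, every unit has $\operatorname{ran}A(w_j)\subseteq V$ or $|\zeta_j|<1/n$. For a specified set of $n'\ge n-k-1$ units, the probability that they all satisfy this condition is at most
$$(q_V+C/n)^{n'}\le Cq_V^n.\tag{21}$$
Moreover, $u$ is within $C/\sqrt n$ of $V$. If $y\notin V$, it follows that $\ell_\sigma(u)\le C$. The contribution to (19) is then at most $Cq_V^n\le Ce^{-cn}\bar Z$.

Suppose $y\in V$, and let $\tau=n^{-\kappa}$ with $\kappa>1$. There are three cases.

1. *Some unit has $|\zeta_j|<\tau$.* Apply (20), with threshold $1/n$, to units spanning $V$. The small unit is not among them. Sum over its index, and use (21) for the remaining units. The contribution is at most $Cn^{C_3}\tau z_V$, where $C_3\ge1$ does not depend on $\kappa$. Take $\kappa=C_3+1$.

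2. *$V_\tau$ strictly contains $V$.* Apply (20), with threshold $\tau$, to units spanning $V_\tau$, and use (21) for the others. The codimension drops by at least one, so the contribution is at most $Cn^C\sigma z_V\le Cn^Ce^{-c_0n}z_V$.

3. *Neither holds.* Then all ranges lie in $V$. Since $G_V$ does not occur, the inequality $\hat K_n^{\rm tr}\succeq(K^V)^{\rm tr}/2$ fails. Choose at most $k$ units with $|\zeta_j|\ge1/n$ spanning $V$. The inequality still fails after their positive semidefinite terms are deleted from $\hat K_n$. By Bernstein's inequality on $V$, the probability that the other units all have ranges in $V$ and produce this failure is at most $Cq_V^ne^{-cn}$. By (20), the contribution is at most $Cn^Ce^{-cn}z_V$.

Each contribution is at most $Cz_V/n$, which is at most $C\bar Z/n$ by (18). Summing over the finite family $\mathcal V$ proves (19). ∎
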